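\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{On Infinite-Width Hypernetworks with Finite Primary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em hypernetwork} maps the description of a task to the weights of a small {\em primary network} that solves it. When only the hypernetwork is infinitely wide, training is non-convex, and it has been unknown whether it succeeds. We show that a primary network of fixed size can be trained on arbitrarily many tasks. With one hidden layer, a smooth leaky activation and Fourier-feature inputs, gradient flow reaches zero loss almost surely at every width, including width one. The same holds at every depth when the input is fed to each hidden layer. Moreover, the width and time needed for a given average loss do not depend on the number of tasks $T$. For ReLU primary networks with one hidden layer, we prove that no fixed width suffices. There are $T$ single-sample tasks on which a ReLU hypernetwork never improves on the zero function unless the primary width is $T^{\Omega(1)}$. The width needed for zero loss, in the worst case over hypernetworks and tasks, is $T$ up to logarithmic factors. Our main tool shows that training cannot remove the randomness of the initialization from more than a small fraction of the tasks, even when every generated network moves far.
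\end{abstract}

\section{Introduction}

This work studies the training of models $h(x,z)=g(z;f(x))$, in which a hypernetwork $f$ reads a task descriptor $x$ and outputs the weights of a primary network $g$~\cite{ha}. In functional representation~\cite{meta,siren}, $x$ is an image, the query $z$ is a coordinate, and $g$ encodes one image or shape. The appeal of the design is that $g$ can stay small while $f$ absorbs the complexity of the family of tasks~\cite{modularity}.

Littwin, Galanti, Wolf and Yang~\cite{lgwy} identified two wide regimes for these models. If both networks are infinitely wide, training is described by a kernel, the {\em hyperkernel}. If only $f$ is, which is the regime closer to practice, higher order terms in the Taylor expansion of $h$ survive and the problem is non-convex. They concluded that convergence to a global minimum is then not guaranteed.

Non-convexity implies neither success nor failure, so the basic question remained open. Can an infinitely wide hypernetwork train a primary network of fixed size, or must that size grow with the number of tasks? We show that both cases occur, on the same data, depending on the activation of $g$.

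Our contributions:
\begin{enumerate}[leftmargin=*]
\item For smooth leaky activations and linearly independent queries, such as Fourier features, we prove almost sure convergence to zero loss for every primary width and every number of tasks. This covers one hidden layer, and any depth with input shortcuts (Thm.~\ref{thm:as}).
\item We prove guarantees in which neither the primary width nor the training time depends on the number of tasks (Thm.~\ref{thm:rate}). A version holds for deep pyramidal networks without shortcuts, and for raw coordinates when the first layer is periodic (Thm.~\ref{thm:deep}).
\item For ReLU primary networks, we prove that training on many easy tasks can fail completely (Thm.~\ref{thm:collapse}). We determine the worst-case width needed for zero loss up to logarithmic factors: it is linear in the number of tasks (Thm.~\ref{thm:sharp}).
\item We prove a counting lemma that limits how many tasks can reach a prescribed set of weights (Lem.~\ref{lem:count}). It is used in both the positive and the negative results.
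\end{enumerate}

\subsection{Related Works}

\paragraph{Hypernetworks}
The closest work is~\cite{lgwy}, whose model and parameterization we use. Expressivity is studied in~\cite{modularity} and the scale of the initialization in~\cite{chang}. We are not aware of an earlier convergence guarantee with a primary network whose size is independent of the number of tasks, or of a proof that such a guarantee can fail.

\paragraph{Global convergence}
Guarantees based on the neural tangent kernel (NTK)~\cite{jacot,du,os,bombari} keep the weights near their initial values, and require networks that grow with the data. Thm.~\ref{thm:sharp}(a) is an argument of this kind. The use of independent inputs, non-vanishing slopes and pyramidal shapes to bound the gradient from below goes back to~\cite{gori}; see also~\cite{nguyen}. Convergence from almost every initialization has been studied for linear networks~\cite{chitour,bah}, where conservation laws~\cite{balance} bound the trajectory. In a hypernetwork these laws no longer hold task by task. We combine an approximate version of them with Kurdyka's inequality~\cite{kurdyka}, and then use saddle avoidance~\cite{lee}. Our counting lemma combines the change of measure behind PAC-Bayes margin bounds~\cite{langford} with estimates from smoothed analysis~\cite{sst}.

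\paragraph{Failure of ReLU networks}
Ordinary ReLU networks can be dead at initialization~\cite{lu} or be trapped by training~\cite{holz}, and input noise is known to make their activations sparse~\cite{bricken}. In Thm.~\ref{thm:collapse}, the variation of the initial weights from task to task plays the role of this noise.

\section{Setup}

We describe the two networks, the data and the training dynamics.

\noindent{\bf Primary networks\quad} A primary network of depth $H\ge2$ with hidden widths $m_1,\dots,m_{H-1}$ is
\begin{equation}
g^1=U^1z,\qquad g^l=V^lq^{l-1}+U^lz\ \ (2\le l<H),\qquad q^l=\sqrt{2/m_l}\,\phi(g^l),\qquad g(z;v)=V^Hq^{H-1}.
\end{equation}
The vector $v\in\R^P$ collects all the weights. The network is {\em plain} if $U^2,\dots,U^{H-1}$ are absent, and {\em has shortcuts} if they are present. Plain networks are those of~\cite{lgwy}, with the input normalization absorbed into $z$. Feeding the input to later layers is common in shape representation~\cite{deepsdf}. For $H=2$ the two notions coincide. We write $a=(V^H)^\top$ and $m=m_{H-1}$.

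A continuous activation $\phi$ is {\em leaky} if $|\phi(0)|\le1$ and, away from finitely many kinks, it is $C^1$ with slope in $[\alpha,1]$ for some $\alpha>0$. It is {\em smoothly leaky} if it is also $C^2$ and definable in an o-minimal structure, and $\phi(u)-u\phi'(u)$ is bounded. Leaky ReLU is leaky. The functions $\alpha u+(1-\alpha)\log(1+e^u)$ and $\frac{1+\alpha}2u+\frac{1-\alpha}2\sqrt{u^2+\epsilon^2}$, for $0<\epsilon\le 1$, are smoothly leaky.

\noindent{\bf Tasks\quad} There are $T$ tasks. Task $i$ has a unit descriptor $x_i$ and at most $J$ samples $(z_{ij},y_{ij})$, with $\|z_{ij}\|\le1$ and $|y_{ij}|\le1$. Its weights are $v_i=f(x_i)$, its outputs are $h_i=(g(z_{ij};v_i))_j$ and its residual is $r_i=h_i-y_i$. The matrix $\bv\in\R^{T\times P}$ has rows $v_i$, and the loss is $\cL(\bv)=\sum_i\ell_i(v_i)$ with $\ell_i=\frac12\|r_i\|^2$.

\noindent{\bf Hypernetworks\quad} An infinitely wide $f$ enters through two $T\times T$ matrices, its Gaussian process kernel $S$ and its NTK $\Theta$~\cite{jacot,lgwy}. We rescale the output of $f$ and time so that both have unit diagonal. They are {\em $\lambda$-regular} if $S,\Theta\succeq\lambda I$. We never assume an upper bound on their spectra.

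For a fully connected $f$, we have $S_{ii'}=\sS(x_i\cdot x_{i'})$ and $\Theta_{ii'}=\sT(x_i\cdot x_{i'})$, where $\sS$ and $\sT$ are power series with non-negative coefficients~\cite{daniely,jacot}. If $f$ has no biases and an odd, non-decreasing, non-constant activation, such as tanh or hard tanh, then $\sS(0)=\sT(0)=0<\sT'(0)$. If $f$ is a ReLU network, then $\sS(0),\sT(0)\in(0,1)$ and both series have infinitely many positive coefficients. In the ReLU case, Gershgorin's theorem, applied to a high Hadamard power of the Gram matrix of the descriptors, shows that $S,\Theta\succ0$ when no two descriptors are parallel. It also gives a $\lambda$ independent of $T$ when $|x_i\cdot x_{i'}|\le T^{-\gamma}$ for all $i\ne i'$ and a fixed $\gamma>0$.

\noindent{\bf Optimization\quad} We study gradient flow on $f$ in the infinite-width limit. The columns of $\bv(0)$ are independent $\mathcal N(0,S)$ vectors, and
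\begin{equation}\label{eq:flow}
\dot\bv=-\Theta\,\bG,\qquad\text{where $\bG$ has rows } G_i=\nabla\ell_i(v_i).
\end{equation}
At a kink, backpropagation may use any slope between the one-sided derivatives. A solution is an absolutely continuous curve that satisfies Eq.~\ref{eq:flow} almost everywhere. Global solutions exist when $\phi$ is $C^1$ or $H=2$, and our statements hold for every solution.

An absolutely continuous function has zero derivative almost everywhere on each level set, so the chain rule holds for every choice of slopes. With $\|\bv\|_\Theta^2=\tr(\bv^\top\Theta^{-1}\bv)$ and $\Theta\succeq\lambda I$, we obtain
\begin{equation}\label{eq:energy}
-\dot\cL=\|\dot\bv\|_\Theta^2\ge\lambda\|\bG\|^2,\qquad
\|\bv(t)-\bv(0)\|_\Theta\le\int_0^t\|\dot\bv\|_\Theta\le\sqrt{t\,\cL(0)}.
\end{equation}

\section{Dynamics with a Fixed Primary Network}\label{sec:pos}

\paragraph{The generated networks need not stay near initialization}
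By Eq.~\ref{eq:energy}, in unit time the flow can travel a distance of order $\sqrt T$. For a ReLU hypernetwork $\Theta\succeq\sT(0)\mathbf 1\mathbf 1^\top$, so adding the same vector $\Delta$ to every $v_i$ costs only $O(\|\Delta\|)$. For large $T$, this budget allows all the primary networks to be moved far at once. Nevertheless, the flow finds a global minimum.

\begin{theorem}[Global convergence at every width]\label{thm:as}
Let $g$ have one hidden layer, or any depth and shortcuts. Let its widths be arbitrary and its activation smoothly leaky. Suppose that $S,\Theta\succ0$ and that the queries of each task are linearly independent. Then, almost surely, $\bv(t)$ converges to a point of zero loss. If no task has $y_i=0$, the loss eventually decays exponentially.
\end{theorem}

\begin{remark}
The independence condition holds for the random Fourier features~\cite{rahimi} used in~\cite{lgwy}. Replace distinct coordinates $z_1,\dots,z_J$ by $(\cos(w_k\cdot z_j+b_k))_{k\le m_0}/\sqrt{m_0}$, with $m_0\ge J$. For $r\ne0$, the function $(w,b)\mapsto\sum_jr_j\cos(w\cdot z_j+b)$ is analytic and non-zero. Hence each new feature almost surely raises the rank, until it equals $J$.
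\end{remark}

Thm.~\ref{thm:as} does not bound the training time. The next result does so, uniformly in the number of tasks, and it also covers Leaky ReLU itself.

\begin{theorem}[Width and time independent of the number of tasks]\label{thm:rate}
Let $g$ have one hidden layer, or any depth and shortcuts, with a leaky activation. Suppose that the kernels are $\lambda$-regular and that the Gram matrix of the queries of each task is $\succeq\mu I$. For $\delta\in(0,1)$ there is $C=C(H,J,\alpha,\lambda,\mu,\delta)$ with the following property. If $\epsilon\in(0,1)$ and $m\ge(C/\epsilon)^C$, then with probability at least $1-\delta$,
\begin{equation}
\cL(t)/T\le\epsilon\qquad\text{for all }t\ge(C/\epsilon)^C.
\end{equation}
\end{theorem}

For plain networks of any depth, we bound the mean error averaged over time.

\begin{theorem}[Plain deep primary networks]\label{thm:deep}
Let $g$ be plain, with $m_{l+1}\le m_l/2$ for $1\le l\le H-2$, and let the kernels be $\lambda$-regular. Assume one of the following.
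\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The activation is leaky, and the Gram matrix of the queries of each task is $\succeq\mu I$.
\item The first hidden layer uses $\sin$ and the others, if any, use a leaky activation. Within each task, the points $\pm z_{ij}$ are at mutual distance at least $\mu$.
\end{enumerate}
Then there is $C=C(H,J,\alpha,\lambda,\mu,\delta)$ such that, with probability at least $1-\delta$, for all $\tau\ge1$,
\begin{equation}
\frac1\tau\int_0^\tau\frac1T\sum_{i=1}^T\|r_i(t)\|\,dt\le C\Big(\frac1{\sqrt\tau}+\sqrt{\frac\tau m}\Big).
\end{equation}
\end{theorem}

In particular, the mean error is $O(m^{-1/4})$ at some time $t\le\sqrt m$, whatever the number of tasks. Case (b) allows many more queries than input dimensions.

Thms.~\ref{thm:rate} and~\ref{thm:deep} share one principle. Kernel arguments ask that a random primary network be non-degenerate. We ask that it remain so after an arbitrary deterministic shift of its weights. Under this condition, Lem.~\ref{lem:count} shows that moving a distance $R$ can make only $O((R^2+T)/m)$ tasks degenerate. ReLU violates the condition, since one shift can switch off every neuron. We next show that gradient flow finds such shifts.

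\section{ReLU Primary Networks}\label{sec:neg}

In this section $H=2$ and $\phi(u)=\max(u,0)$, so that $g(z;v)=\nu\sum_{k=1}^ma_k\phi(w_k\cdot z)$ with $\nu=\sqrt{2/m}$.

\subsection{Collapse}

Let $T$ be a multiple of $4$ and let the descriptors be orthonormal. Let $z_*=(0,1)$ and let $z_+,z_-$ be the two unit vectors in $\R^2$ with second coordinate $1/50$. Each task has one sample, and each of the samples
\begin{equation}\label{eq:data}
(z_+,0),\qquad(z_-,0),\qquad(z_*,+1),\qquad(z_*,-1)
\end{equation}
is assigned to a quarter of the tasks.

\begin{theorem}[Collapse]\label{thm:collapse}
Suppose that $0<\sT(0)<1$ and $\sS(0)<1$, as for every ReLU hypernetwork. There is an absolute constant $c>0$, and a constant $C$ depending on $\sS(0)$ and $\sT(0)$, such that the following holds for $T\ge C$ and $m\le T^c$. With probability at least $1-C/T$, the output on every task with a non-zero label is exactly $0$ at all times $t\ge T^{-1/2}$. In particular, the loss never falls below $T/4$, the loss of the zero function.
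\end{theorem}

The component of the weights shared by all tasks moves about $T$ times faster than the rest. It cannot tell the tasks apart, so it lowers the loss by suppressing the variance of the outputs. This makes the neurons rarely active at $z_\pm$, and therefore never active at $z_*=25(z_++z_-)$.

\begin{remark}
On these data the hyperkernel matrix has smallest eigenvalue bounded away from zero, by the Schur product theorem, so it predicts exponential convergence. The dually infinite limit of~\cite{lgwy} is therefore not uniform in the number of tasks. With a smoothly leaky activation, Thm.~\ref{thm:as} gives zero loss on the same data at width one.
\end{remark}

\subsection{The Critical Width}

For task $i$, let $\Sigma_i$ be the matrix with entries $2\E[\phi(w\cdot z_{ij})\phi(w\cdot z_{ij'})]$, where $w\sim\mathcal N(0,I)$. For a single unit query, $\Sigma_i=1$.

\begin{theorem}[Linear width is sufficient and nearly necessary]\label{thm:sharp}
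\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that the kernels are $\lambda$-regular and $\Sigma_i\succeq\mu I$ for all $i$. If $m\ge C(J,\lambda,\mu,\delta)\,T$, then with probability at least $1-\delta$ we have $\cL(t)\le e^{-\lambda\mu t/2}\cL(0)$ for all $t$.
\item Suppose that $\sS(0)=\sT(0)=0<\sT'(0)$. Let $m$ be large enough and $T\ge2m\log^{11}m$. There are $T$ tasks, each with one unit query in $\R^2$ and a label $\pm1$, such that all eigenvalues of $S$ and $\Theta$ lie in $[\frac12,\frac32]$ and, with probability at least $1-1/m$, $\cL(t)\ge\frac12$ for all $t$.
\end{enumerate}
\end{theorem}

Part (b) shows that removing the shared component does not restore convergence to zero loss. In its proof, many weak interactions add up and make every output weight of one task negative, after which that task cannot fit a positive label.

\section{Conclusions}

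Non-convexity does not prevent an infinitely wide hypernetwork from training a small primary network. With leaky activations and independent queries, or with a periodic first layer, a fixed size serves any number of tasks. With ReLU, the width must grow with that number.

Our results concern gradient flow in the infinite-width limit of $f$, and several questions remain. For plain networks of depth at least three we prove a small time-averaged error, and not convergence to zero loss. The lower bounds are for one hidden layer and use descriptors of dimension $T$. The nearly linear lower bound uses a hypernetwork with an odd activation. For ReLU hypernetworks we only place the critical width between $T^c$, for a small $c$ that we did not optimize, and $O(T)$.

\appendix

\section{Proofs of the Main Results}

\noindent{\bf Terminology and Notations\quad}
Norms without a subscript are Euclidean or Frobenius norms, and $\smin$ is the smallest singular value. The letter $Z$ denotes a standard Gaussian of the appropriate shape. The constants $c,C>0$ may change from line to line. For a fixed task, $b^l_j$ is the derivative of the output with respect to $g^l$ at the $j$'th query, with $b^H_j=1$. Then
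\begin{equation}\label{eq:grad}
\nabla_{U^l}\ell=\sum_jr_jb^l_jz_j^\top,\qquad\nabla_{V^l}\ell=\sum_jr_jb_j^l(q_j^{l-1})^\top,\qquad\langle\nabla_a\ell,a\rangle=\langle r,h\rangle.
\end{equation}
If the Gram matrix of the $z_j$ is $\succeq\mu I$, then
\begin{equation}\label{eq:gram}
\Big\|\sum_jr_jb_jz_j^\top\Big\|^2\ge\mu\sum_jr_j^2\|b_j\|^2.
\end{equation}
With shortcuts and a leaky activation, applying this to $U^{H-1}$ gives
\begin{equation}\label{eq:pl}
\|\nabla\ell\|\ge\alpha\sqrt{2\mu/m}\,\|a\|\,\|r\|.
\end{equation}
Finally, each $v_i(0)$ is standard Gaussian, so $\E\|q^l\|^2\le C(1+\E\|q^{l-1}\|^2)$ and $\E\|h_i(0)\|^2\le C(H,J)$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:init}
\cL(0)\le C_0T,\qquad C_0=C_0(H,J,\delta)\ge1.
\end{equation}

\subsection{Useful Lemmas}

We use two published results.
\begin{enumerate}[leftmargin=2.5em]
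\item[(K)] \cite[Thm.~1]{kurdyka}. Let $F$ be a positive, differentiable, definable function on a bounded open set. There are $c,\rho>0$ and a positive, strictly increasing $C^1$ function $\Psi$ such that $\Psi'(F)\|\nabla F\|\ge c$ wherever $F<\rho$.
\item[(S)] \cite[Thm.~2]{lee}. Let $\Phi:\R^D\to\R^D$ be $C^1$ with an everywhere invertible derivative. Consider the fixed points at which $D\Phi$ has an eigenvalue of modulus greater than $1$. The points whose orbits converge to one of these form a Lebesgue null set.
\end{enumerate}

\begin{lemma}\label{lem:bounded}
Let $\cL\ge0$ be $C^1$ and definable, let $\Theta\succ0$, and let $\dot\bv=-\Theta\nabla\cL(\bv)$. Suppose that a positive definite quadratic form $Y$ satisfies $\frac d{dt}Y(\bv)\le C\|\nabla\cL(\bv)\|$ for all $t$. Then $\bv(t)$ converges to a critical point of $\cL$.
\end{lemma}

\begin{proof}
Let $\cL_\infty=\lim_t\cL(t)$. If this value is attained, the trajectory is eventually constant, so assume it is not. The map $\iota(x)=x/(1-\|x\|)$ is a semialgebraic $C^1$ bijection from the open unit ball onto the whole space, and $\|D\iota(x)\|_{\rm op}=(1+\|\iota(x)\|)^2$. Apply (K) to $\cL\circ\iota-\cL_\infty$ on the set where it is positive. For large $t$ we get
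\begin{equation}
\Psi'(\cL-\cL_\infty)\,(1+\|\bv\|)^2\,\|\nabla\cL\|\ge c.
\end{equation}
By Eq.~\ref{eq:energy}, $-\frac d{dt}\Psi(\cL-\cL_\infty)\ge c\|\nabla\cL\|/(1+\|\bv\|)^2$. Since $\Psi$ is positive, the right-hand side is integrable in time. By assumption,
\begin{equation}
\frac d{dt}\log(1+Y(\bv))\le\frac{C\|\nabla\cL\|}{(1+\|\bv\|)^2},
\end{equation}
so $\bv$ is bounded. It follows that $\|\nabla\cL\|$ itself is integrable. Hence $\bv$ converges, and the gradient vanishes at its limit.
\end{proof}

\subsection{Main Technical Lemma}

\begin{lemma}\label{lem:count}
Let $S\succeq s^2I$ and $\Theta\succ0$. Let $\cD_i,\cD_i^+\subseteq\R^P$ be Borel sets and $\eta,p>0$ be such that, for all $i$,
\begin{enumerate}[label=(\roman*)]
\item $\Prob[v+\eta Z\in\cD_i^+]\ge\frac12$ for every $v\in\cD_i$;
\item $\Prob[v+sZ\in\cD_i^+]\le p$ for every $v\in\R^P$.
\end{enumerate}
Let $\gamma,\zeta>0$. With probability at least $1-e^{-\zeta}$ over $\bv(0)$, every $\bv\in\R^{T\times P}$ satisfies
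\begin{equation}
\#\{i:v_i\in\cD_i\}\le\frac2\gamma\Big(\frac{\|\bv-\bv(0)\|_\Theta^2}{2\eta^2}+Tpe^\gamma+\zeta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $N^+(\bv)=\#\{i:v_i\in\cD_i^+\}$. Let $\Xi$ be independent of $\bv(0)$, with independent $\mathcal N(0,\eta^2\Theta)$ columns. Since $S\succeq s^2I$, we can write $\bv(0)=\bv'+sZ$ with $Z$ independent of $\bv'$. Given $\bv'$ and $\Xi$, the rows of $\bv(0)+\Xi$ are independent, so (ii) gives $\E e^{\gamma N^+(\bv(0)+\Xi)}\le(1+pe^\gamma)^T$. By Markov's inequality, with probability at least $1-e^{-\zeta}$,
\begin{equation}
\log\E_\Xi e^{\gamma N^+(\bv(0)+\Xi)}\le Tpe^\gamma+\zeta.
\end{equation}
Fix such a $\bv(0)$ and any $\bv$. The relative entropy of the law of $\bv+\Xi$ with respect to that of $\bv(0)+\Xi$ is $\|\bv-\bv(0)\|_\Theta^2/(2\eta^2)$. The Donsker--Varadhan inequality gives
\begin{equation}
\gamma\,\E_\Xi N^+(\bv+\Xi)\le\frac{\|\bv-\bv(0)\|_\Theta^2}{2\eta^2}+Tpe^\gamma+\zeta.
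\end{equation}
As $\Theta_{ii}=1$, each row of $\Xi$ is distributed as $\eta Z$. By (i), $\E_\Xi N^+(\bv+\Xi)\ge\frac12\#\{i:v_i\in\cD_i\}$.
\end{proof}

\begin{lemma}\label{lem:few}
Let the kernels be $\lambda$-regular, and let $A_i(v_i)$ be one of the following matrices:
\begin{enumerate}[label=(\alph*)]
\item $V^{l+1}/\sqrt{m_l}$, where $m_l\ge m$ and either $l=H-1$ or $m_{l+1}\le m_l/2$;
\item the matrix with columns $q^1_j$, in the setting of Thm.~\ref{thm:deep}(b).
\end{enumerate}
There are $c_0\in(0,1)$ and $C$, depending only on $J,\lambda,\mu,\delta$, such that with probability at least $1-\delta$, every $\bv$ satisfies
\begin{equation}
\#\{i:\smin(A_i(v_i))\le c_0\}\le C\big(\|\bv-\bv(0)\|_\Theta^2+T\big)/m.
\end{equation}
\end{lemma}

\begin{proof}
The count is at most $T$, so we may assume that $m$ is large. Put $s=\sqrt\lambda$, $\cD_i=\{\smin(A_i)\le c_0\}$ and $\cD_i^+=\{\smin(A_i)\le2c_0\}$. In both cases $\E\|A_i(v+\eta Z)-A_i(v)\|_{\rm op}\le2\sqrt J\eta$, so condition (i) of Lem.~\ref{lem:count} holds with $\eta=c_0/(4\sqrt J)$. It suffices to prove (ii) with $p=e^{-cm}$, and to take $\gamma=cm$ and $\zeta=\log(1/\delta)$.

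(a) Let $M=M_0+sZ$ be an $n\times N$ matrix with $n\le N/2$ and $M_0$ arbitrary, and let $M^\dagger$ be its pseudo-inverse. Then $1/\|M^\dagger e_1\|$ is the distance of the first row from the span of the others. Given the other rows, this is the norm of a Gaussian vector with covariance $s^2I$ in dimension $N-n+1\ge N/2$. Bounding the density by its maximum gives
\begin{equation}
\Prob\big[\|M^\dagger e_1\|\ge1/(4c_0\sqrt N)\big]\le(Cc_0/s)^{N/2}
\end{equation}
for small $c_0$. Rotating $M$ on the left changes only $M_0$, so $e_1$ can be replaced by any unit vector. A union bound over a $\frac12$-net of size $5^n$ gives $\Prob[\smin(M)\le2c_0\sqrt N]\le(5Cc_0/s)^{N/2}\le e^{-N}$.

(b) Let $K$ be the matrix $\exp(-s^2\|z-z'\|^2/2)$, indexed by the points $\pm z_{ij}$. The Gaussian kernel is strictly positive definite. The points are $\mu$-separated and lie in a unit ball of dimension at most $J$, so $K\succeq\kappa I$ for some $\kappa=\kappa(J,\lambda,\mu)>0$ by compactness. Writing each sine as a difference of two exponentials, we obtain for every $w$ and $r$
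\begin{equation}
\E\Big(\sum_jr_j\sin\big((w+sZ)\cdot z_{ij}\big)\Big)^2\ge\frac\kappa2\|r\|^2.
\end{equation}
Hence $\E A_i^\top A_i\succeq\kappa I$ at $v+sZ$, for every $v$. Each entry of $A_i^\top A_i$ is an average of $m_1\ge m$ independent terms bounded by $2$. By Hoeffding's inequality, $A_i^\top A_i\succeq\frac\kappa2I$ except with probability $e^{-cm}$. It remains to take $4c_0^2<\kappa/2$.
\end{proof}

\subsection{Proofs of the Results in Sec.~\ref{sec:pos}}

\begin{proof}[Proof of Thm.~\ref{thm:as}]
In this proof, constants may depend on the whole problem and on $\cL(0)$.

\paragraph{Every trajectory converges.}
Fix a task. Its outputs are bounded along the trajectory, since the loss decreases. If $\|a\|\le1$, Eq.~\ref{eq:grad} gives $|\langle r,h\rangle|\le\|\nabla\ell\|$. If $\|a\|>1$, Eq.~\ref{eq:pl} gives $|\langle r,h\rangle|\le C\|r\|\le C\|\nabla\ell\|$. In either case,
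\begin{equation}\label{eq:rh}
|\langle r,h\rangle|\le C\|\nabla\ell\|.
\end{equation}
Let $X_l=\langle\nabla_{V^l}\ell,V^l\rangle$, with $X_1=0$, and $X_l'=\langle\nabla_{U^l}\ell,U^l\rangle$. The derivative of the output with respect to $\phi(g^l_{jk})$ is $b^l_{jk}/\phi'(g^l_{jk})$. Therefore, for $1\le l<H$,
\begin{equation}
X_{l+1}-X_l-X_l'=\sum_{j,k}r_jb^l_{jk}\,\frac{\phi(g^l_{jk})-g^l_{jk}\phi'(g^l_{jk})}{\phi'(g^l_{jk})}=O(\|\nabla\ell\|).
\end{equation}
Here we used that the fraction is bounded, and Eq.~\ref{eq:gram} for $\nabla_{U^l}\ell$. Thus $X_l=\sum_{l'<l}X'_{l'}+O(\|\nabla\ell\|)$. Since $X_H=\langle r,h\rangle$, Eq.~\ref{eq:rh} gives
\begin{equation}\label{eq:euler}
\sum_{l=2}^HX_l+\sum_{l=1}^{H-1}lX_l'=HX_H+O(\|\nabla\ell\|)=O(\|\nabla\ell\|).
\end{equation}
Let $D$ be the diagonal $P\times P$ matrix that multiplies each $V^l$ by $1$ and each $U^l$ by $l$. The form $Y(\bv)=\tr(D\bv^\top\Theta^{-1}\bv)$ is positive definite, and $\frac d{dt}Y=-2\sum_i\langle G_i,Dv_i\rangle\le C\|\bG\|$ by Eq.~\ref{eq:euler}. By Lem.~\ref{lem:bounded}, the trajectory converges to a critical point.

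\paragraph{The limit has zero loss.}
Consider a critical point at which some task has $r\ne0$. By Eq.~\ref{eq:pl}, this task has $a=0$. When $a=0$, its loss does not depend on the other weights, so the Hessian block of $U^{H-1}$ vanishes. The mixed derivative with respect to $a_k$ and the $k$'th row of $U^{H-1}$ is
\begin{equation}
\sqrt{2/m}\sum_jr_j\phi'(g^{H-1}_{jk})z_j,
\end{equation}
which is non-zero by the independence of the queries. Hence $\nabla^2\cL$ has a negative eigenvalue. By Sylvester's law of inertia, so does $(\Theta\otimes I)\nabla^2\cL$.

The time-one map of the flow is $C^1$ with invertible derivative. At the critical point its derivative is $\exp(-(\Theta\otimes I)\nabla^2\cL)$, which has an eigenvalue greater than $1$. By (S), only a null set of initial points converges to critical points of positive loss. Since $S\succ0$, the law of $\bv(0)$ has a density, and the first claim follows.

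If every $y_i\ne0$, then every task has $a\ne0$ in the limit. Eqs.~\ref{eq:energy} and~\ref{eq:pl} then give $\dot\cL\le-c\cL$ for large $t$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
We work on the events of Eq.~\ref{eq:init} and of Lem.~\ref{lem:few} for $V^H/\sqrt m$, each with failure probability $\delta/2$. Let $R(t)=\sqrt T+\int_0^t\|\dot\bv\|_\Theta$. Then $\dot R^2=-\dot\cL\ge\lambda\|\bG\|^2$.

Call a task bad if $\|a\|\le c_0\sqrt m$. There are $N_b\le CR^2/m$ bad tasks. The other tasks satisfy $\ell_i\le C\|G_i\|^2$, by Eq.~\ref{eq:pl}. For a bad task, Eq.~\ref{eq:grad} gives
\begin{equation}
\|r_i\|^2=\langle r_i,h_i\rangle-\langle r_i,y_i\rangle\le\sqrt m\|G_i\|+\tfrac12\|r_i\|^2+\tfrac12J,
\end{equation}
so $\ell_i\le\sqrt m\|G_i\|+J/2$. Summing over the tasks and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:three}
\cL\le C\|\bG\|^2+\sqrt{mN_b}\,\|\bG\|+JN_b\le C_1\big(\dot R^2+R\dot R+R^2/m\big).
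\end{equation}

Consider the maximal interval starting at $0$ on which both $\cL>\epsilon T$ and $\cL>2C_1R^2/m$. On it,
\begin{equation}\label{eq:RR}
\cL\le C_2R\dot R,\qquad C_2=\max(4C_1,C_0).
\end{equation}
Indeed, this follows from Eq.~\ref{eq:three} when $\dot R\le R$, and from $\cL\le C_0T\le C_0R^2$ when $\dot R>R$. Consequently $\dot\cL=-\dot R^2\le-\cL\dot R/(C_2R)$, so $R\cL^{C_2}$ is non-increasing. This yields
\begin{equation}\label{eq:Rbound}
R^2\le T(C_0/\epsilon)^{2C_2}.
\end{equation}
For $m\ge(C/\epsilon)^C$, it follows that $2C_1R^2/m<\epsilon T$. The interval can therefore end only when $\cL\le\epsilon T$. By Eq.~\ref{eq:RR}, $\frac d{dt}R^2\ge2\epsilon T/C_2$ on the interval, so Eq.~\ref{eq:Rbound} bounds its length by $(C/\epsilon)^C$. Since the loss is non-increasing, the theorem follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:deep}]
Apply Lem.~\ref{lem:few}, with failure probability $\delta/(2H)$, to each $V^{l+1}/\sqrt{m_l}$ and, in case (b), to the matrix with columns $q^1_j$. Call a task good if all of these matrices have $\smin>c_0$. By Eqs.~\ref{eq:energy} and~\ref{eq:init}, at any time $t\le\tau$ at most $CT\tau/m$ tasks are not good.

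In a leaky layer, $b^l_j=\sqrt{2/m_l}\,\mathrm{diag}(\phi'(g^l_j))(V^{l+1})^\top b_j^{l+1}$. For a good task, this gives $\|b^l_j\|\ge\alpha c_0\|b_j^{l+1}\|$. Apply Eq.~\ref{eq:gram} to $\nabla_{U^1}\ell$ in case (a), and to $\nabla_{V^2}\ell$, with $q^1_j$ in place of $z_j$, in case (b). We find that $\|G_i\|\ge c\|r_i\|$ for every good task. Treating the good and the remaining tasks separately with the Cauchy--Schwarz inequality,
\begin{equation}
\frac1T\sum_i\|r_i\|\le\frac{C\|\bG\|}{\sqrt T}+\frac1T\sqrt{\frac{CT\tau}m\cdot2\cL(0)}\le C\sqrt{\frac{-\dot\cL}T}+C\sqrt{\frac\tau m}.
\end{equation}
The average of the first term over $[0,\tau]$ is at most $C\sqrt{\cL(0)/(T\tau)}\le C/\sqrt\tau$.
\end{proof}

\subsection{Proofs of the Results in Sec.~\ref{sec:neg}}

For a task with one unit query $z$, we write $u_{ik}=w_{ik}\cdot z$. The components of $G_i$ along $a_{ik}$ and $w_{ik}$ are $\nu r_i\phi(u_{ik})$ and $\nu r_ia_{ik}\chi_{ik}z$, where $\chi_{ik}\in[0,1]$ is the slope used at $u_{ik}$.

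\begin{proof}[Proof of Thm.~\ref{thm:collapse}]
Let $\beta=\sT(0)$ and $s^2=1-\sS(0)$. Then $\Theta=(1-\beta)I+\beta\mathbf1\mathbf1^\top$ and $S=s^2I+(1-s^2)\mathbf1\mathbf1^\top$. We can therefore write
\begin{equation}\label{eq:split}
v_i=\bar v+sZ_i+\xi_i,\qquad\dot{\bar v}=-\beta\sum_iG_i,\qquad\dot\xi_i=-(1-\beta)G_i,
\end{equation}
where $\xi_i(0)=0$, and $\bar v(0)\sim\mathcal N(0,(1-s^2)I)$ and the $Z_i\in\R^{3m}$ are independent. Moreover,
\begin{equation}\label{eq:speed}
\|\dot{\bar v}\|^2+\sum_i\|\dot\xi_i\|^2\le\|\dot\bv\|_\Theta^2.
\end{equation}
Put $B=T^{1/20}$. We write $\Lambda$ for any quantity bounded by $C(m\log T)^{C'}$ with $C'$ absolute. For small $c$ and large $T$, each of the finitely many $\Lambda$'s below is at most $B^{1/100}$. Each event used below has probability $1-O(1/T)$. The first is that all coordinates of $\bar v(0)$ and of the $Z_i$ are at most $3\sqrt{\log T}$ in absolute value. It implies that $\cL(0)\le\Lambda T$.

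\paragraph{Step 1: averaging over the tasks.}
For $j\in\{+,-,*\}$, let $\pi_\pm=\frac14$ and $\pi_*=\frac12$, and define
\begin{equation}
\cP(\bar v)=\frac12\sum_j\pi_j\,\E\,g(z_j;\bar v+sZ)^2.
\end{equation}
We claim that, for all $\|\bar v\|\le B$, all $\xi$ with $\max_i\|\xi_i\|\le T^{-1/2}$, and all choices of slopes,
\begin{equation}\label{eq:unif}
\Big|\frac\cL T-\frac14-\cP(\bar v)\Big|+\Big\|\frac1T\sum_iG_i-\nabla\cP(\bar v)\Big\|\le B^{-5}.
\end{equation}
Take a $T^{-1/2}$-net of the ball, of size at most $T^{3m}$. At a net point, with $\xi=0$, the tasks are independent. Since the labels $\pm1$ are balanced, both differences in Eq.~\ref{eq:unif} have mean zero. Truncating $Z_i$ as above bounds $\ell_i$ and $\|G_i\|$ by $CB^4$, and changes their means by at most $1/T$. By Hoeffding's inequality, both differences are at most $\Lambda B^4T^{-1/2}$ on the whole net.

In the same way, at every net point, at most $\Lambda\sqrt T$ tasks have some $|u_{ik}|\le2T^{-1/2}$. Now move from the nearest net point to $(\bar v,\xi)$. The other tasks cross no kink, so their $\ell_i$ and $G_i$ change by at most $CB^3T^{-1/2}$. The exceptional tasks change the averages by at most $\Lambda B^4T^{-1/2}$. The same bound applies to the changes in $\cP$ and $\nabla\cP$, by taking expectations. Since $\Lambda B^4T^{-1/2}=\Lambda B^{-6}$, the claim follows.

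Let $t_0=B/(\beta T)\le T^{-1/2}$. By Eq.~\ref{eq:energy}, the trajectory on $[0,t_0]$ has length at most $\sqrt{\Lambda B}$. By Eq.~\ref{eq:speed}, $\|\bar v\|\le B$ and $\|v_i\|\le B$ there, and hence $\|\xi_i\|\le CB^3t_0\le T^{-1/2}$. Thus Eq.~\ref{eq:unif} applies. In the time variable $\tau=\beta Tt\in[0,B]$,
\begin{equation}\label{eq:fast}
d\bar v/d\tau=-\nabla\cP(\bar v)+e,\qquad\|e\|\le B^{-5}.
\end{equation}

\paragraph{Step 2: the shared component makes $\cP$ small.}
Write $\bar v=(\bar a,\bar w)$ and $\bar u_{jk}=\bar w_k\cdot z_j$. Let $F_1(u)=\E\phi(u+sZ)$, $F_2(u)=\E\phi(u+sZ)^2$, $D=F_2-F_1^2$ and $M_j=\nu\sum_k\bar a_kF_1(\bar u_{jk})$. The neurons are independent, so $\cP=\cA+\cC$, where
\begin{equation}
\cA=\frac12\sum_j\pi_j\Big(M_j^2+\nu^2\sum_k\bar a_k^2D(\bar u_{jk})\Big),\qquad
\cC=\frac{s^2}m\sum_{j,k}\pi_jF_2(\bar u_{jk}).
\end{equation}
Both terms are non-negative. The first is a quadratic form in $\bar a$, and the second is a convex function of $\bar w$ alone. By Eq.~\ref{eq:fast}, $\frac d{d\tau}\frac12\|\bar a\|^2\le-2\cA+B^{-4}$, and so $\int_0^B\cA\,d\tau\le\Lambda$.

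Next we bound $\nabla_{\bar w}\cA$. Let $W=\phi(u+sZ)-F_1(u)$, so that $|W|\le s(|Z|+1)$. Gaussian integration by parts gives $F_1'=\E[WZ]/s$ and $D'=\E[W^2Z]/s$. Hence $|F_1'|\le\sqrt D/s$ and, splitting at $|Z|=3\sqrt{\log T}$, $|D'|\le\Lambda D+1/T$. It follows that
\begin{equation}
|M_j\nu\bar a_kF_1'|\le\frac{M_j^2+\nu^2\bar a_k^2D}{2s},\qquad\|\nabla_{\bar w}\cA\|\le\Lambda\cA+B^{-5}.
\end{equation}
Let $w^\circ_k=-(\log T)z_*$ for all $k$, so that $\cC(w^\circ)\le B^{-5}$. Put $X=(1+\|\bar w-w^\circ\|^2)^{1/2}$. By the convexity of $\cC$,
\begin{equation}
X\,\frac{dX}{d\tau}\le-\cC+X(\Lambda\cA+3B^{-5}).
\end{equation}
Dropping $-\cC$, dividing by $X$ and integrating shows that $X\le\Lambda$ on $[0,B]$. Integrating the inequality itself then gives $\int_0^B\cC\,d\tau\le\Lambda$. Hence there is a time $t_1\le t_0$ at which
\begin{equation}\label{eq:t1}
\cP(\bar v)\le\Lambda/B,\qquad\cL-T/4\le\Lambda T/B.
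\end{equation}

\paragraph{Step 3: the labelled tasks are switched off.}
Define $b$ by $\Prob[sZ\ge b+2]=B^{-1/20}$, so that $b=(1+o(1))s\sqrt{(\log T)/200}$. For $u\ge-b$ we have $F_2(u)\ge4B^{-1/20}$. By Eq.~\ref{eq:t1}, therefore, $\bar u_{\pm k}(t_1)<-b$ for all $k$. Let $t_2$ be the first later time at which some $\bar u_{\pm k}$ equals $-b$.

On $[t_1,t_2]$ we have $\bar u_{*k}=25(\bar u_{+k}+\bar u_{-k})\le-50b<-3s\sqrt{\log T}-1$. A task with query $z_*$ thus has all $u_{ik}<0$, and hence $h_i=0$ and $G_i=0$, as long as $\|\xi_i\|\le1$. By Eq.~\ref{eq:split}, its $\xi_i$ is then constant, so this remains true throughout $[t_1,t_2]$. It suffices to prove that $t_2=\infty$.

\paragraph{Step 4: they stay switched off.}
On $[t_1,t_2]$, the function $E=\cL-T/4=\frac12\sum_ih_i^2$ is non-increasing and at most $\Lambda T/B$. A task with label $0$ satisfies
\begin{equation}
\|G_i\|^2\ge h_i^2\nu^2\sum_{k:u_{ik}>0}(u_{ik}^2+a_{ik}^2)\ge2\nu|h_i|^3.
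\end{equation}
By H\"older's inequality, $-\dot E=\|\dot\bv\|_\Theta^2\ge2\nu(1-\beta)T^{-1/2}(2E)^{3/2}$. Hence $\|\dot\bv\|_\Theta\le\Lambda T^{1/4}E^{-3/4}(-\dot E)$ while $E>0$, and the flow stops if $E=0$. The length of this part of the trajectory is therefore at most $\Lambda(TE(t_1))^{1/4}$. Adding the length up to $t_1$ and using Eq.~\ref{eq:speed},
\begin{equation}\label{eq:moved}
\|\bv-\bv(0)\|_\Theta^2+\sum_i\|\xi_i\|^2\le\Lambda TB^{-1/2}\qquad\text{on }[t_1,t_2].
\end{equation}

Let $\eta=B^{-1/10}$ and $\cD_i=\{v:|g|\le\eta,\ \max_ku_k\ge1\}$, where $g$ and $u_k$ are evaluated at the query of task $i$. Suppose that $t_2<\infty$, with $\bar u_{jk}(t_2)=-b$. We count the tasks with $v_i(t_2)\in\cD_i$ in two ways.

By the Chernoff bound, for every $j\in\{+,-\}$ and every $k$, at least $TB^{-1/20}/8$ tasks with query $z_j$ receive a contribution of at least $b+2$ to $u_{ik}$ from $sZ_i$. At most $\Lambda TB^{-1/2}$ tasks have $\|\xi_i\|>1$, and at most $2E/\eta^2\le\Lambda TB^{-4/5}$ have $|h_i|>\eta$. Hence
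\begin{equation}\label{eq:many}
\#\{i:v_i(t_2)\in\cD_i\}\ge TB^{-1/20}/16.
\end{equation}

For the upper bound, let $\eta'=13m\eta$. Let $\cD_i^+$ be the set of $v$ for which some $k$ satisfies
\begin{equation}
|u_k|\le\eta',\qquad\text{or}\qquad u_k>0\ \text{ and }\ |g|\le\eta'\max(u_k,|a_k|).
\end{equation}
We check the conditions of Lem.~\ref{lem:count}. Let $v\in\cD_i$ and $v'=v+\eta Z$. With probability at least $\frac12$, $\|v'-v\|\le\eta_1:=\eta\sqrt{6m}\le\frac12$. In that case, either some $|u_k'|\le\eta_1$, or $v$ and $v'$ have the same active neurons. In the second case, the largest value $Y$ of $\max(u_k',|a_k'|)$ over the active neurons is at least $\frac12$, and $|g(v')|\le\eta+3\nu mY\eta_1\le\eta'Y$. This proves (i).

For (ii), note that on $\{u_k>0\}$ the output is affine in $a_k$ with slope $\nu u_k$, and affine in $u_k$ with slope $\nu a_k$. So $\cD_i^+$ is a union of $3m$ events, each of which confines one coordinate, given the others, to an interval of length at most $\Lambda\eta$. This proves (ii) with $p=\Lambda\eta$.

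Lem.~\ref{lem:count} with $\gamma=1$ and $\zeta=\log T$, together with Eq.~\ref{eq:moved}, bounds the count by
\begin{equation}
\Lambda TB^{-1/2}\eta^{-2}+\Lambda T\eta+2\log T\le\Lambda TB^{-1/10}.
\end{equation}
This contradicts Eq.~\ref{eq:many}. Hence $t_2=\infty$ and $\cL\ge T/4$ after $t_1$. The bound holds before $t_1$ as well, since the loss is non-increasing.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}(a)]
Let $Q_i$ be the matrix with columns $q^1_j$ for task $i$, so that $\nabla_a\ell_i=Q_ir_i$. At initialization, $\E\|Q_i^\top Q_i-\Sigma_i\|^2\le C/m$. By Chebyshev's inequality and a union bound, with probability at least $1-CT/m\ge1-\delta/2$, every task has $\smin(Q_i(0))\ge\frac34\sqrt\mu$. Since $\Theta_{ii}=1$,
\begin{equation}\label{eq:Q}
\|Q_i-Q_i(0)\|\le\sqrt{2J/m}\,\|v_i-v_i(0)\|\le\sqrt{2J/m}\,\|\bv-\bv(0)\|_\Theta.
\end{equation}
As long as every $\smin(Q_i)\ge\frac12\sqrt\mu$, Eq.~\ref{eq:energy} gives $-\dot\cL=\|\dot\bv\|_\Theta^2\ge\lambda\mu\cL/2$. This yields the claimed decay. By Eq.~\ref{eq:init}, it also bounds the length of the trajectory by $\sqrt{8C_0T/(\lambda\mu)}$. For $m\ge CT$, the right-hand side of Eq.~\ref{eq:Q} then stays below $\frac18\sqrt\mu$, so the condition never fails.
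\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sharp}(b)]
Let $\omega=\log m$, $T'=\lceil m\omega^{11}\rceil$, $M=\omega^5$ and $\theta=M/(\nu T')$. Note that $\theta^2T'\to0$ as $m\to\infty$.

\paragraph{The tasks.}
Tasks $1,\dots,T'$ have orthonormal descriptors, query $(1,0)$ and label $-1$. Task $0$ has query $(0,1)$ and label $+1$. Its descriptor has inner product $\theta'$ with each of $x_1,\dots,x_{T'}$, where $\theta'>0$ solves $\sT(\theta')=\theta$. Such a unit vector exists, because $\theta'\le\theta/\sT'(0)$. The remaining tasks have descriptors orthogonal to all others and do not interact with these. Since $\sS(\theta')\le\theta'$, both $S$ and $\Theta$ tend to $I$ in operator norm.

Write $a_k,u_k$ for $a_{0k},u_{0k}$, and put $\rho=-\nu r_0=\nu(1-h_0)$. The two queries are orthogonal, so Eq.~\ref{eq:flow} reads, for $1\le i\le T'$,
\begin{equation}\label{eq:star}
\begin{aligned}
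\dot a_{ik}&=-\nu r_i\phi(u_{ik})+\theta\rho\,\phi(u_k),&\qquad\dot u_{ik}&=-\nu r_ia_{ik}\chi_{ik},\\
\dot a_k&=\rho\,\phi(u_k)-P_k,&\dot u_k&=\rho\,a_k\chi_{0k},
\end{aligned}
\qquad P_k=\frac M{T'}\sum_{i=1}^{T'}r_i\phi(u_{ik}).
\end{equation}

\paragraph{Initialization.}
The weights of tasks $1,\dots,T'$ are independent standard Gaussians, and $\E[h_i\phi(u_{ik})]=0$ by the symmetry of $a$. By Gaussian tail bounds, Bernstein's inequality and a union bound, the following hold at $t=0$ with probability at least $1-1/m$.
\begin{itemize}[leftmargin=*]
\item $|a_{ik}|,|u_{ik}|\le\omega$ for $0\le i\le T'$, and $|r_i|\le\omega$ for $1\le i\le T'$.
\item For each $1\le i\le T'$, at most $m^{2/3}$ neurons have $|u_{ik}|\le m^{-1/3}$, and $\nu^2\sum_{k:u_{ik}>0}(u_{ik}^2+a_{ik}^2)=2+O(m^{-1/3})$.
\item For each $k$, $p_k:=P_k(0)/M=1/\sqrt{2\pi}+o(1)\in[\frac13,\frac12]$.
\end{itemize}
Let $A_k(t)=\int_0^t|\rho|\phi(u_k)$. Let $t^*$ be the first time at which some $A_k$ reaches $3\omega$, or some $a_{ik}$ or $u_{ik}$ with $1\le i\le T'$ has moved by $m^{-1/3}$. We work on $[0,t^*]$ and show that neither can happen.

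\paragraph{Tasks $1,\dots,T'$.}
By Eq.~\ref{eq:star}, $\dot r_i=-K_ir_i+e_i$, where
\begin{equation}
K_i=\nu^2\sum_k\big(\phi(u_{ik})^2+a_{ik}^2\chi_{ik}^2\big)=2+O(m^{-1/4}),\qquad e_i=\theta\nu\rho\sum_k\phi(u_{ik})\phi(u_k).
\end{equation}
We have $\int|e_i|\le6\theta\nu m\omega^2\le6\omega^{-4}$. The difference $d_i=r_i-e^{-2t}r_i(0)$ solves
\begin{equation}
\dot d_i=-K_id_i+(2-K_i)e^{-2t}r_i(0)+e_i,\qquad d_i(0)=0,
\end{equation}
and so $\sup|d_i|+\int|d_i|\le C\omega^{-4}$. In particular $\int|r_i|\le\omega$. The weights of these tasks therefore move by at most $2\nu\omega^2+3\theta\omega=o(m^{-1/3})$. Furthermore,
\begin{equation}\label{eq:push}
P_k(t)=M\big(p_ke^{-2t}+\varepsilon_k(t)\big),\qquad\sup|\varepsilon_k|+\int|\varepsilon_k|\le C\omega^{-3}.
\end{equation}
Let $t_1=24\omega/M$. By Eq.~\ref{eq:push}, $M/4\le P_k\le M$ on $[0,t_1]$. Also, $\int_{t_1}^tP_k\ge0$ for every $t\ge t_1$. Indeed, the integrand is positive up to time $1$, and for $t\ge1$ the main term contributes at least $M/10$.

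\paragraph{Task $0$.}
On $[0,t_1]$, as long as all $|u_k|\le2\omega$ and $|a_k|\le26\omega$, we have $|\rho|\le C\omega^2$. Then $A_k$ and the change in $u_k$ are at most $C\omega^3t_1<1$, and $|a_k|\le25\omega+1$. These bounds therefore persist up to $t_1$, where
\begin{equation}
a_k(t_1)\le\omega+1-6\omega\le-4\omega,\qquad u_k(t_1)\le2\omega,\qquad A_k(t_1)\le1.
\end{equation}
After $t_1$, as long as all $a_k\le-2\omega$, we have $h_0\le0$ and $\rho>0$. Hence
\begin{equation}
\frac d{dt}\tfrac12\phi(u_k)^2=\rho\,a_k\phi(u_k)\le-2\omega\dot A_k,
\end{equation}
which gives $A_k(t)-A_k(t_1)\le\omega$. By Eq.~\ref{eq:star},
\begin{equation}
a_k(t)\le-4\omega+\omega-\int_{t_1}^tP_k\le-3\omega.
\end{equation}
So the condition $a_k\le-2\omega$ persists, and $A_k\le\omega+1$. We conclude that $t^*=\infty$ and $h_0(t)\le0$ for all $t\ge t_1$. Since task $0$ has label $+1$ and the loss is non-increasing, $\cL(t)\ge\frac12$ for all $t$.
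\end{proof}

\end{document}
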